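# Expected *k*-anonymity of HyperLogLog and other mergeable sketches: explicit formulas and order-optimal bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Hospitals can count their combined patients without duplication by sharing HyperLogLog (HLL) sketches, but a bucket of the sketch may point to only a few people. Tao, Weber and Yu (2021) expressed the expected number of buckets that point to at most $k$ people as a sum costing $O(k^2n^2)$ operations for a hospital of $n$ patients. Their analysis does not say whether another sketch would be safer.

**Results:** We work with a public random hash function and one query matching $b=rn$ patients. For HLL, we give an exact formula that can be evaluated to error $\delta$ in $O(k\log(b/\delta))$ operations, and a closed form with an explicit error bound. We then extend the risk measure to all mergeable sketches and determine its minimum up to absolute constants. For relative error $\varepsilon\le1/16$ and entropy at most $d\ge C\varepsilon^{-2}$ bits, the minimum has order $\min\{b,\varepsilon^{-2},\varepsilon^{-2}kr/G\}$, where $G=\min\{k,\ln(e+\varepsilon^2\min(d,n/k))\}$. Thus HLL is order-optimal among sketches of entropy $O(\varepsilon^{-2})$, while larger sketches tuned to $n$ and $k$ can gain a factor of order up to $k$.

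## 1 Introduction

A federated clinical network lets a researcher ask how many patients have some condition while the records stay at their hospitals. Adding the local counts overstates the answer, because one person may attend several sites. Yu and Weber (2020) proposed that each site return an HLL sketch (Flajolet *et al.*, 2007), which can be merged without double counting. They assessed privacy through $k$-anonymity (Sweeney, 2002): a bucket is risky if few of the hospital's patients could have produced its value.

Tao *et al.* (2021) analyzed this risk, and theirs is the work closest to ours. Their Theorem 2.2 writes the expected number of risky buckets as a sum over all possible bucket sizes, at a cost of $O(k^2n^2)$. For $m$ buckets, they also give an $O(k^2n/m)$ approximation with an error bound, and an $O(k^2\sqrt{n/m})$ approximation without one. They observe numerically that the risky fraction depends mostly on the prevalence $r$.

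Other studies use different notions of privacy. Desfontaines *et al.* (2019) show that accurate mergeable sketches with a known hash function fail even a weakened form of differential privacy. Differential privacy can be recovered by hiding the hash function (Dickens *et al.*, 2022), or by adding noise that accumulates under merging (Hehir *et al.*, 2023). Apart from privacy, Pettie and Wang (2021) study entropy against accuracy, and Gerin (2026) bounds the tails of the HLL estimate. We know of no earlier result giving the optimal dependence of the anonymity risk on $k$.

In this article, we first replace the formula of Tao *et al.* by one whose cost is logarithmic in the number of patients, and identify the function of $r$ that they observed. We then bound the same risk from below for every mergeable sketch, at each given hospital size and query size. Finally, we construct sketches that match the lower bound up to an absolute constant.

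## 2 Materials and methods

### 2.1 Setting and summary

We keep the setting of Tao *et al.* (2021). A hospital has a background population $A$ and releases a sketch of the set $B\subseteq A$ matching one query. Distinct patients have independent, identically distributed hash values. The attacker knows $A$ and the hash function. Throughout,

$$n=|A|,\qquad b=|B|\ge1,\qquad r=b/n,\qquad 1\le k\le n.$$

Sections 2.3 and 2.4 treat HLL, Section 2.5 proves the lower bounds, and Section 3.2 gives the matching sketches. The inequalities of Hoeffding, Pinsker and Efron–Stein are used as in Boucheron *et al.* (2013).

### 2.2 *k*-Anonymity and mergeable sketches

#### 2.2.1 High-level overview

A non-empty HLL bucket tells the attacker that at least one member of a particular group matches the query. A deduction of this kind makes sense for any sketch, with or without buckets. We therefore count the small groups about which it can be made.

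#### 2.2.2 Formal description

A *sketch* consists of a distribution on a countable set $\Omega$ of hash values, and a map $S$ from finite subsets of $\Omega$ to states. It is *mergeable* if $S(U)$ and $S(V)$ determine $S(U\cup V)$. Examples include HLL, the bitmap of Flajolet and Martin (1985), and Bloom filters. We apply $S$ to sets of patients through their hash values, and write $S_j$ for the random state of $j$ patients.

A sketch is *$\varepsilon$-accurate up to $N$* if some estimator $f$ satisfies

$$P(|f(S_j)-j|\le\varepsilon j)\ge0.9\qquad(1\le j\le N).$$

It has *size at most $d$* if the entropy $H(S_j)$ is at most $d$ bits for every $j$. Any sketch stored in $d$ bits qualifies. We always take $0<\varepsilon\le1/16$ and put $M=\lceil\varepsilon^{-2}\rceil$.

Call $B'\subseteq A$ *consistent* if $S(B')=S(B)$. A *witness* is an inclusion-minimal set $T\subseteq A$ that meets every consistent set. We use two counts:

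- $W_k$ is the number of witnesses with at most $k$ members.
- $X_k$ is the number of patients $v\in B$ for whom some such witness has $T\cap B=\{v\}$.

Clearly $X_k\le W_k$. We prove upper bounds for $W_k$ and lower bounds for $X_k$, so the lower bounds count distinct patients even when witnesses overlap.

In a *register sketch*, a hash value, or *cell*, is a pair (bucket, level). There are finitely many buckets, with probabilities $w_i$ summing to 1. The level equals $\ell\ge0$ with probability $2^{-\ell-1}$, and is then truncated at a cap $L_i\le\infty$. Each bucket stores its largest observed level, or the fact that it is empty. HLL is the case $w_i=1/m$, $L_i=\infty$.

For a non-empty bucket $i$, let $e_i$ be the set of patients of $A$ in that bucket at the stored level. Let $K$ be the set of patients of $A$ at or below the stored level of a non-empty bucket. A set is consistent exactly when it lies in $K$ and meets every $e_i$. Hence $T$ meets every consistent set exactly when it contains some $e_i$. The witnesses are therefore the collision sets $e_i$.

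For HLL, it follows that $\mathbb EW_k$ is the quantity $\mathbb E(k)$ of Tao *et al.* Buckets that fail 10-anonymity correspond to $k=9$.

### 2.3 Expected number of buckets with at most *k* collisions

There is no need to condition on the sizes of the buckets.

**Theorem 2.1.** *For HLL with $m\ge2$ buckets, put $q_\ell=2^{-\ell-1}/m$. Then*

$$\mathbb E(k)=m\sum_{\ell\ge0}\sum_{i=1}^{\min(k,b)}\binom bi q_\ell^{\,i}(1-2q_\ell)^{b-i}\,P\big(\mathrm{Bin}(n-b,q_\ell)\le k-i\big).\tag{1}$$

*The levels $\ell\ge L$ contribute at most $b2^{-L}$.*

**Proof.** The cell $(1,\ell)$ has probability $q_\ell$, and the cells above it have total probability $q_\ell$. Let $N_1$ count the patients of $B$ in this cell, $N_2$ those of $B$ above it, and $N_3$ those of $A\setminus B$ in it. Bucket 1 stores $\ell$ and has at most $k$ collisions exactly when

$$N_1\ge1,\qquad N_2=0,\qquad N_1+N_3\le k.\tag{2}$$

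The pair $(N_1,N_2)$ is multinomial and independent of $N_3$. Summing over $N_1=i$, levels and buckets gives (1). Event (2) has probability at most $bq_\ell$, which gives the last claim. □

### 2.4 Dependence on prevalence

Put $\chi=2\pi\mathrm i/\ln2$, and define

$$c_j=\frac{1-(1-r)^j}{j(1+r)^j},\qquad \delta_j=\sum_{h\in\mathbb Z\setminus\{0\}}\frac{\Gamma(j+h\chi)}{\Gamma(j)}\Big(\frac{n+b}{m}\Big)^{-h\chi},$$

$$\Phi=\frac1{\ln2}\sum_{j=1}^kc_j(1+\delta_j).$$

For $r=1$ this is the classical oscillating law for ties at the maximum of a geometric sample (Brands *et al.*, 1994; Kirschenhofer and Prodinger, 1996). The Fourier expansion below is standard for such sums.

**Theorem 2.2.** *For HLL with $m\ge2$ buckets,*

$$|\mathbb E(k)-m\Phi|\le3+m\,e^{-b/m}P\big(\mathrm{Poi}(n/m)\le k\big).$$

*Moreover, $P(|W_k-\mathbb E(k)|\ge t+3)\le8ne^{-2t^2/m}$ for every $t>0$.*

**Proof.** The total variation distance between $\mathrm{Bin}(N,p)$ and $\mathrm{Poi}(Np)$ is at most $p$ (Barbour and Hall, 1984). Apply this to $N_3$ and to $N_1+N_2$, splitting the latter by fair coins. With $x=nq_\ell$, we may replace $N_1,N_2,N_3$ by independent Poisson variables of means $rx,rx,(1-r)x$, at a cost of $3q_\ell$. Event (2) then has probability

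$$\varphi(x)=e^{-(1+r)x}\sum_{j=1}^k\big(1-(1-r)^j\big)\frac{x^j}{j!}.$$

Thus $p_*=\sum_{\ell\ge0}\varphi(nq_\ell)$ satisfies $|\mathbb E(k)-mp_*|\le3$.

The function $y\mapsto\sum_{\ell\in\mathbb Z}\varphi(2^{\ell+y})$ is smooth and has period 1. Its coefficient of $e^{-2\pi\mathrm ihy}$ is

$$\frac1{\ln2}\int_0^\infty\varphi(x)x^{h\chi-1}\,dx=\frac1{\ln2}\sum_{j=1}^kc_j\frac{\Gamma(j+h\chi)}{\Gamma(j)}(1+r)^{-h\chi}.$$

Evaluating the Fourier series at $y=\log_2(n/m)$ gives

$$\Phi=p_*+\sum_{\ell\ge0}\varphi(2^\ell n/m).$$

Given $N_3$, the event $N_1\ge1$ is increasing in $N_1$ and the event $N_1+N_3\le k$ is decreasing. They are therefore negatively correlated, so

$$\varphi(x)\le(e^{-rx}-e^{-2rx})\,P(\mathrm{Poi}(x)\le k).$$

The last factor decreases in $x$, and the first telescopes over $x=2^\ell n/m$. Hence $0\le\Phi-p_*\le e^{-b/m}P(\mathrm{Poi}(n/m)\le k)$, proving the first claim.

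For the second, we use the usual Poisson conditioning argument (Mitzenmacher and Upfal, 2005). Give $B$ and $A\setminus B$ independent Poisson sizes with means $b$ and $n-b$. The buckets become independent, and $W_k\sim\mathrm{Bin}(m,p_*)$. Since $P(\mathrm{Poi}(j)=j)\ge1/(e\sqrt j)$ for $j\ge1$, both sizes equal their means with probability at least $1/(4n)$. Conditioning on this event multiplies Hoeffding's bound $2e^{-2t^2/m}$ by at most $4n$. □

### 2.5 Lower bounds for every mergeable sketch

Fix a mergeable sketch. As in the dartboard model of Pettie and Wang (2021), we describe a state by the hash values it ignores:

$$\mathrm{cl}(U)=\{x\in\Omega:S(U\cup\{x\})=S(U)\}.$$

This set contains $U$ and depends only on $S(U)$. For finite $V$, we also have

$$V\subseteq\mathrm{cl}(U)\ \Longrightarrow\ \mathrm{cl}(V)\subseteq\mathrm{cl}(U).\tag{3}$$

Indeed, inserting the elements of $V$ one at a time shows that $S(U\cup V)=S(U)$. For $x\in\mathrm{cl}(V)$, mergeability then gives $S(U\cup\{x\})=S(U\cup V\cup\{x\})=S(U\cup V)=S(U)$.

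Let $a_j$ be the probability that a new patient changes $S_j$. By (3), $a_j$ is non-increasing. The key step is that a low anonymity risk forces this sequence to fall exponentially fast until it is small.

**Lemma 2.3.** *Let $u=\mathbb EX_k/b$ and $\nu=\lceil n/k\rceil$. Then $a_{n-1}\le u$, and*

$$a_t\le u+e^{-(t-s)/\nu}a_s\qquad(t\ge s\ge b-1).$$

**Proof.** Fix $v\in B$, with hash value $x$. By symmetry, $u$ is the probability that $X_k$ counts $v$. If $x\notin\mathrm{cl}(A\setminus\{v\})$, then every consistent set contains $v$ by (3), and $\{v\}$ is a witness. Thus $u\ge a_{n-1}$.

Now fix $j\ge b-1$. Let $U$ consist of the hash values of $B\setminus\{v\}$ and of $j-b+1$ independent fictitious patients. Put

$$F=\mathrm{cl}(U),\qquad F'=\mathrm{cl}(U\cup\{x\}),$$

and let $T$ be the set of patients of $A$ with hash value in $F'\setminus F$.

Suppose $x\notin F$, which has probability $a_j$. Then $T\cap B=\{v\}$. Any consistent $B'$ has its hash values in $\mathrm{cl}(B')=\mathrm{cl}(B)\subseteq F'$. If $B'$ missed $T$, these values would all lie in $F$, and (3) would give $x\in\mathrm{cl}(B')\subseteq F$, a contradiction. So $T$ contains a witness. This witness meets $B$, and therefore meets it exactly in $v$.

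The hash values of $A\setminus B$ are independent of $(F,F')$. Each lies in $F'\setminus F$ with probability $a_j-a_{j+1}$. By Markov's inequality,

$$u\ge a_j-P(|T\setminus B|\ge k)\ge a_j-\frac{n-b}{k}(a_j-a_{j+1})\ge a_j-\nu(a_j-a_{j+1}).$$

Equivalently, $a_{j+1}-u\le(1-1/\nu)(a_j-u)$. Iterate from $s$ to $t$. □

Accuracy prevents $a_t$ from being too small. This principle appears in Desfontaines *et al.* (2019). We quantify it by perturbing the speed of a Markov chain, as in the kinetic uncertainty relation of Di Terlizzi and Baiesi (2019).

**Lemma 2.4.** *If $t\ge M$ and the sketch is $\varepsilon$-accurate up to $2t$, then $a_t\ge M/(300t)$.*

**Proof.** Insert $t$ patients. In each of $t$ further steps, insert a new patient with probability $\theta$. Let $P_\theta$ be the law of the sequence of states. We compare $\theta=1/2$ with $\theta=1/2+\eta$, where $\eta=8\varepsilon\le1/2$.

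If a new patient would change the current state with probability $\alpha$, then a step changes it with probability $\theta\alpha$. Given a change, the law of the next state does not depend on $\theta$. Bounding relative entropy by $\chi^2$-divergence, that step contributes at most

$$\frac{(\eta\alpha)^2}{(\alpha/2)(1-\alpha/2)}\le4\eta^2\alpha,$$

and it contributes nothing if $\alpha=0$. At every step $\mathbb E\alpha\le a_t$. The chain rule gives

$$D_{\mathrm{KL}}(P_{1/2+\eta}\,\|\,P_{1/2})\le256\,\varepsilon^2ta_t.$$

The final number $J$ of patients lies in $[t,2t]$ and has variance at most $t/4$. Hence $|J-\mathbb EJ|<2\varepsilon t$ with probability at least $15/16$. Given $J$, the estimate is within $2\varepsilon t$ of $J$ with probability at least $0.9$.

Under either law, the estimate is therefore strictly within $4\varepsilon t$ of $\mathbb EJ$ with probability at least $5/6$. The two means differ by $8\varepsilon t$, so the total variation distance is at least $2/3$. Pinsker's inequality gives $256\varepsilon^2ta_t\ge8/9$. Since $M\ge256$, we obtain $a_t\ge1/(288\varepsilon^2t)\ge M/(300t)$. □

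Small size prevents $a_t$ from being too large. The next lemma is an entropy analogue of the bound of Dickens *et al.* (2022) on the number of items whose removal changes a sketch.

**Lemma 2.5.** *For every $s\ge1$, $\;s\,a_{2s-1}\le H(S_s)$.*

**Proof.** Arrange $2s$ patients in pairs, select one from each pair by a fair coin, and sketch those selected. Mark a pair if the hash value of its first member lies outside the closure of the other $2s-1$ patients. The expected number of marked pairs is $sa_{2s-1}$.

Condition on all hash values. By (3), the first member of a marked pair was selected exactly when the resulting state ignores its hash value. The state thus determines the coins of all marked pairs, so its conditional entropy is at least their number. Conditioning does not increase entropy on average. □

Define

$$D=\min\{d,n/k\},\qquad\Lambda=\ln(e+\varepsilon^2D),\qquad G=\min\{k,\Lambda\}.\tag{4}$$

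**Theorem 2.6.** *Every mergeable sketch of size at most $d$ that is $\varepsilon$-accurate up to $2\max\{n,M\}$ satisfies*

$$\mathbb EW_k\ge\mathbb EX_k\ge\frac1{44400}\min\Big\{b,\ \frac1{\varepsilon^2},\ \frac{kr}{\varepsilon^2G}\Big\}.$$

**Proof.** Keep $u$ and $\nu$ from Lemma 2.3, and put $n'=\max\{n,M\}$. Lemmas 2.3 and 2.4 give

$$u\ge a_{n'}\ge\frac M{300n'}.\tag{5}$$

Choose

$$s=b+2\nu,\qquad t=2b+2M+\lceil34\Lambda\rceil\nu,\qquad y=t/\nu.$$

Then $s\le t/2$ and $y/4\ge7.5+\Lambda$. Since $\nu\le2n/k$, Lemma 2.5 gives $a_s\le\min\{1,d/\nu\}\le2D/\nu$. Using $ye^{-y/4}\le3/2$ and $De^{-\Lambda}\le M$,

$$e^{-(t-s)/\nu}a_s\le\frac{2D}{t}\,ye^{-y/2}\le\frac{3D}{t}e^{-y/4}\le\frac{3e^{-7.5}M}{t}\le\frac M{600t}.$$

If $t\le n'$, Lemmas 2.3 and 2.4 now give $u\ge M/(600t)$. Together with (5), this shows that $u\ge M/(600\min\{t,n'\})$ in all cases. Finally,

$$\min\{t,n'\}\le2b+2M+70Gn/k\le74\max\{b,M,Gn/k\}.$$

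Multiplying the bound on $u$ by $b$ completes the proof. □

If one sketch must serve hospitals of many sizes, the factor $G$ disappears, however large the sketch is.

**Theorem 2.7.** *Let $n\ge M$, and let a mergeable sketch be $\varepsilon$-accurate up to $4k^3n$. For some integer $1\le h\le k^4$, a hospital with $hn$ patients, of whom $hb$ match the query, has*

$$\mathbb EX_k\ge\frac{\min\{1,kr\}}{5400\,\varepsilon^2}.$$

**Proof.** First suppose $kr\le1$. Write the largest of these expectations as $\eta Mkr$, and put $z_i=2^in\,a_{2^in}$. The first part of Lemma 2.3, with $h=1$, gives $z_0\le\eta Mk$.

Let $I=\lceil3\log_2k\rceil$. For $0\le i<I$, apply Lemma 2.3 with $h=k2^i\le k^4$. Here $\nu=2^in\ge hb$ and $u\le\eta M/\nu$. Taking $s=\nu$ and $t=2\nu$ gives

$$z_{i+1}\le2\eta M+(2/e)z_i.$$

Since $(2/e)^I\le1/k$ and $2/(1-2/e)<8$, we get $z_I\le9\eta M$. Lemma 2.4 gives $z_I\ge M/300$, so $\eta\ge1/2700$.

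If $kr>1$, apply this result to $k'=\lfloor1/r\rfloor$, noting that $X_k\ge X_{k'}$ and $k'r\ge1/2$. □

## 3 Algorithms

### 3.1 Time complexity of the exact formula

To evaluate (1) with additive error $\delta\le1/2$, keep the first $\lceil\log_2(b/\delta)\rceil$ levels. At each level, generate both binomial sequences from the ratios of consecutive terms, and take prefix sums of the second. This needs $O(k)$ arithmetic operations and two exponentiations. Counting each of these as one operation, the total cost is $O(k\log(b/\delta))$.

### 3.2 Sketches that attain the lower bound

A cell shared by many more than $k$ patients almost never gives a small witness. However, such cells fill up once the cardinality being counted passes about $n/k$. We postpone this by providing so many of them that enough remain empty. Small cells are then needed only at larger cardinalities, and can be given fewer patients.

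The construction uses linear counting (Whang *et al.*, 1990) and the register sum of Durand and Flajolet (2003). Estan *et al.* (2006) similarly enlarged one resolution of a sketch, in order to improve accuracy.

#### 3.2.1 Error bounds

Fix $m=4000M$. In a register sketch, the *tail* $(i,\ell)$, for $0\le\ell\le L_i$, is the set of cells in bucket $i$ with level at least $\ell$. It has probability $p=w_i2^{-\ell}$, and the state records whether it has been hit. It is missed by $j$ patients with probability $z=(1-p)^j$. Put

$$V_j=\sum_{\text{tails}}z(1-z).$$

**Lemma 3.1.** *Suppose that every $w_i\le1/m$, and that $V_j\ge m/60$ for all $j\ge m/16$. Then the register sketch is $\varepsilon$-accurate at all cardinalities.*

**Proof.** Let $Y$ be the number of tails hit and $Z$ the number of non-empty buckets. Their means are $\psi(j)$ and $\zeta(j)$, where

$$\psi(y)=\sum_{\text{tails}}\big(1-(1-p)^y\big),\qquad\zeta(y)=\sum_i\big(1-(1-w_i)^y\big).$$

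Both functions are increasing and concave. Our estimate is $\zeta^{-1}(Z)$ if $Z\le m/16$, and $\psi^{-1}(Y)$ otherwise. Values outside the range of an inverse are assigned arbitrarily.

*The estimate from $Y$.* Tails in different buckets are disjoint, so their indicators have non-positive covariance. Within one bucket, levels $\ell<\ell'$ have covariance $z_\ell(1-z_{\ell'})$. We have $z_\ell\le z_{\ell+1}^2$. We also have $jpz\le1-z$, because exactly one hit is no more likely than at least one. Therefore

$$\sum_{\ell'>\ell}z_\ell(1-z_{\ell'})\le2jp_{\ell+1}z_{\ell+1}^2\le2z_{\ell+1}(1-z_{\ell+1}),$$

and $\operatorname{Var}Y\le5V_j$. Also,

$$\psi((1+\varepsilon)j)-\psi(j)=\sum z(1-z^\varepsilon)\ge\varepsilon V_j.$$

By concavity, $\psi(j)-\psi((1-\varepsilon)j)$ is at least as large. For $j\ge m/16$, Chebyshev's inequality bounds the failure probability of $\psi^{-1}(Y)$ by $300/(\varepsilon^2m)$.

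*The estimate from $Z$.* The Efron–Stein inequality gives $\operatorname{Var}Z\le\sum_v\mathbb E(Z-Z_v)^2$ whenever $Z_v$ does not depend on the hash value of $v$. Let $Z_v$ be one plus the count without $v$. Then $(Z-Z_v)^2$ indicates that $v$ shares a bucket, so $\operatorname{Var}Z\le j^2/m$. Moreover, $\zeta'(y)\ge(1-1/m)^y\ge1/2$ for $y\le m/2$. For $j\le m/4$, the estimate $\zeta^{-1}(Z)$ therefore fails with probability at most $4/(\varepsilon^2m)$.

*The choice between them.* If $j\le m/16$, we always use $Z$. At $j=m/4$, the variable $Z$ has mean at least $m/8$ and variance at most $m/16$. By monotonicity, we use $Z$ with probability at most $16/m$ whenever $j\ge m/4$. In every case, the total failure probability is at most $320/(\varepsilon^2m)<0.1$. □

We will check the hypothesis using the following observation. If $p\le1/2$ and $1/32\le jp\le2$, then $e^{-4}\le z\le e^{-1/32}$, and so

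$$z(1-z)\ge1/60.\tag{6}$$

#### 3.2.2 Size and anonymity

**Lemma 3.2.** *In a register sketch, the entropy of each bucket is bounded by an absolute constant. A cell of probability $p$ yields a witness of size at most $k$ with probability at most $bp$. If $np\ge8k$, this probability is also at most $kr\,e^{-np/2}$.*

**Proof.** Let $Y_i$ count the tails hit by $j\ge1$ patients in an uncapped bucket, and put $\ell_*=\max\{0,\lceil\log_2(jw_i)\rceil\}$. For integers $h\ge1$,

$$P(Y_i>\ell_*+h)\le2^{-h},\qquad P(Y_i\le\ell_*-h)\le e^{-2^{h-1}}.$$

Thus $\mathbb E|Y_i-\ell_*|=O(1)$, which bounds the entropy. Capping cannot increase it.

Let $N\sim\mathrm{Bin}(n,p)$ count the patients of $A$ in the cell. Given $N$, the expected number of them in $B$ is $rN$. The probability in question is therefore at most $r\,\mathbb E[N\mathbf 1_{N\le k}]$, which is bounded by both $bp$ and $krP(N\le k)$. If $np\ge8k$, then

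$$P(N\le k)\le e^k\,\mathbb Ee^{-N}\le e^{k-(1-1/e)np}\le e^{-np/2}.\qquad\square$$

**Theorem 3.3.** *There is an absolute constant $C$ with the following properties.*

*(a) HLL with $m=4000M$ buckets is $\varepsilon$-accurate at all cardinalities, has size at most $C\varepsilon^{-2}$, and satisfies $\mathbb EW_k\le\min\{b,m,17mkr\}$ for all $n,b,k$.*

*(b) Given $n$, $k$ and $d\ge C\varepsilon^{-2}$, some register sketch of size at most $d$ is $\varepsilon$-accurate at all cardinalities and satisfies, for every $1\le b\le n$,*

$$\mathbb EW_k\le C\min\Big\{b,\ \frac1{\varepsilon^2},\ \frac{kr}{\varepsilon^2G}\Big\}.$$

**Proof.** (a) For $j\ge m/16$, every bucket has a tail to which (6) applies. Lemmas 3.1 and 3.2 give the accuracy and the size. Within a bucket, the cells with $np<8k$ have total probability at most $16k/n$, so they contribute at most $16kr$ to $\mathbb EW_k$. The other cells contribute at most $kr\sum_{i\ge0}e^{-4k2^i}\le kr$. The bounds $b$ and $m$ are immediate.

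(b) If $G<27$, use (a). Otherwise, put

$$\rho=8k/n,\qquad g=G/4,\qquad R=\lceil me^{2g}\rceil.$$

By (4), $D\ge e^G/(2\varepsilon^2)$. Since $m\le4100\varepsilon^{-2}$,

$$R\le16400\,e^{-G/2}D\le D/32.$$

In particular, $m\rho\le R\rho\le1/4$. Use three groups of buckets:

1. **Fine buckets:** $m$ buckets of probability $\rho/g$ each, with no cap.
2. **One-bit buckets:** $R$ buckets of probability $\rho$ each, with cap 0.
3. **Coarse buckets:** $m$ buckets sharing the remaining probability equally. Each has probability $w\in[1/(2m),1/m]$. Their cap $L$ is chosen so that $\rho\le w2^{-L}<2\rho$.

All bucket probabilities are at most $1/m$. The size is at most $R+O(m)\le d$, provided that $C$ is large enough.

For accuracy, let $j\ge m/16$.

- If $j\le1/\rho$, then $jw\ge1/32$ and $jw2^{-L}<2$. Each coarse bucket has a tail to which (6) applies.
- If $1/\rho\le j\le g/\rho$, each one-bit bucket has $e^{-2g}\le z\le e^{-1}$. Together they contribute at least $m/2$ to $V_j$.
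- If $j\ge g/\rho$, each fine bucket has a tail with $1\le jp\le2$, so (6) applies again.

Thus $V_j\ge m/60$, and Lemma 3.1 gives the accuracy.

For anonymity, apply Lemma 3.2. The cells of a coarse bucket have probabilities $p_0,p_0,2p_0,4p_0,\dots$, where $p_0=w2^{-L}\ge\rho$. As $G\le k$, the coarse and one-bit buckets together contribute at most

$$kr(3m+R)e^{-4k}\le5mkr\,e^{-7k/2}\le mr.$$

The fine buckets contribute at most

$$\min\{m,\ bm\rho/g\}=\min\{m,\ 32mkr/G\}.$$

Since $r\le\min\{1,kr/G\}$, the total is at most $33m\min\{1,kr/G\}$. Finally, $W_k\le b$ for every register sketch. □

## 4 Results

Theorems 2.6 and 3.3 together determine the best possible risk.

**Corollary 4.1.** *Let $0<\varepsilon\le1/16$, $1\le b,k\le n$, $d\ge C\varepsilon^{-2}$ and $N\ge2\max\{n,M\}$. Over all mergeable sketches of size at most $d$ that are $\varepsilon$-accurate up to $N$,*

$$\inf\mathbb EW_k=\Theta\!\left(\min\left\{b,\ \frac1{\varepsilon^2},\ \frac{kr}{\varepsilon^2\min\{k,\ \ln(e+\varepsilon^2\min\{d,n/k\})\}}\right\}\right).$$

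*The implied constants are absolute, and the same holds for $\mathbb EX_k$.*

For example, suppose that $kr\le1$ and $n\ge ke^k\varepsilon^{-2}$. At size $\Theta(\varepsilon^{-2})$ the optimum is $\Theta(kr/\varepsilon^2)$, and HLL attains it. With unrestricted size the optimum is $\Theta(r/\varepsilon^2)$. As $k$ grows, reaching the latter takes size $e^{\Theta(k)}\varepsilon^{-2}$.

For HLL itself, Theorem 2.2 accounts for the numerical findings of Tao *et al.* The identity

$$\left|\frac{\Gamma(j+\mathrm iy)}{\Gamma(j)}\right|^2=\frac{\pi y}{\sinh\pi y}\prod_{l=1}^{j-1}\Big(1+\frac{y^2}{l^2}\Big)$$

gives $|\delta_j|<0.031$ for $j\le9$. For 10-anonymity, $\Phi$ is therefore within 3.1% of

$$\frac1{\ln2}\sum_{j=1}^9\frac{1-(1-r)^j}{j(1+r)^j},$$

which depends on prevalence alone. Its values at $r=0.1$, $0.01$ and $0.001$ are about $0.7088$, $0.1212$ and $0.0129$. The terms $\delta_j$ track the small variations with $n$ in their computations (Table 1).

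**Table 1.** Buckets failing 10-anonymity, for $m=100$ and $r=0.1$

| $n$ | $m\Phi$ | Approximation A2 (Tao *et al.*, Table 2) |
|---|---|---|
| $8\times10^5$ | 71.04 | 71.06 |
| $10^6$ | 70.87 | 70.89 |
| $3\times10^6$ | 70.97 | 70.98 |
| $10^7$ | 70.71 | 70.71 |

## 5 Discussion

Up to a constant factor, the risk measured by Tao *et al.* is shared by every mergeable sketch with the accuracy and size of HLL. Extra memory can reduce it, but only logarithmically and by a factor of order at most $k$. The reduction also requires tuning to the hospital. By Theorems 2.7 and 3.3(a), when $n\ge M$, HLL has the optimal order of worst-case risk over hospital sizes from $n$ to $k^4n$ at a fixed prevalence.

Our constants are not optimized. The gain in Theorem 3.3(b) is asymptotic in $k$, and we do not claim that this construction improves on HLL for 10-anonymity.

The measure also has limits. It counts deductions that are certain after a single query, and a sketch with fewer small witnesses may leak more in other ways. Protocols that add noise, encrypt the sketch, or suppress buckets after inspecting $A$ fall outside our lower bounds.

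## 6 Conclusion

The expected number of HLL buckets with at most $k$ collisions can be computed to error $\delta$ in $O(k\log(b/\delta))$ operations, and its dependence on prevalence is explicit. For mergeable sketches with a public random hash function, Corollary 4.1 gives the least possible risk up to absolute constants, jointly in accuracy, memory, population size, prevalence and $k$. Finding the sharp constant at a given hospital size, and extending the analysis to several overlapping queries, remain open.
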